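# Lower Bounds for Distributed Quantum Inner Product Estimation with Nonadaptive Structured Clifford Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed inner product estimation (DIPE) asks for the overlap of two unknown $n$-qubit states held by distant platforms. Zheng *et al.* showed that local and brickwork Clifford circuits need $\mathcal O(\sqrt{2.5^n})$ and $\mathcal O(\sqrt{2.18^n})$ copies on average, and that global Clifford circuits match unitary 4-designs on all inputs. We prove limits on extending these results. Our lower bounds concern worst-case mixed states, additive error $10^{-3}$, and nonadaptive circuits. They hold for every classical post-processing and are stated up to polynomial factors.

When independent random circuits receive equally many shots, the local Clifford ensemble requires $\sqrt{3.25^n}$ copies. Any other nonadaptive schedule of local Clifford circuits still requires $(\sqrt7-1)^n>\sqrt{2.7^n}$ copies. Even if one platform can measure all its copies jointly, $\sqrt{2.5^n}$ copies are required. For brickwork ensembles of depth one and two, all three bounds exceed $\sqrt{2.18^n}$ exponentially. Finally, for every fixed $k\ge6$ and equal shots, products of $k$-qubit random Cliffords need exponentially more copies than products of $k$-qubit 4-designs. All the lower bounds follow from one theorem valid for any ensemble of Clifford circuits.

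## I. Introduction

Two quantum devices that cannot be simulated classically can still be checked against each other. Elben *et al.* proposed doing so by applying the same random circuit on both devices and correlating the outcomes [1]. The underlying task is to estimate $\operatorname{Tr}[\rho\sigma]$ using only classical communication. Anshu, Landau, and Liu showed that, at constant error, it costs $\Theta(\sqrt{2^n})$ copies when each platform is otherwise unrestricted [2].

Zheng *et al.* studied the cost of simpler circuits [3]. Averaged over Haar-random states, they obtained $\mathcal O(\sqrt{2.5^n})$ for local Clifford circuits and $\mathcal O(\sqrt{2.18^n})$ for brickwork circuits. They also showed that global Clifford circuits are optimal in the worst case, and left the worst case of local Clifford circuits open.

Later work has supplied upper bounds. Huang, Wang, and Xu proved $\mathcal O(\sqrt{5.25^n})$ for local Clifford and $\mathcal O(\sqrt{4^n})$ for local Haar sampling, and asked for lower bounds [4]. Acharya *et al.* improved the high-precision cost of Pauli shadows [5]. The Frobenius-distance estimator of Grewal *et al.* [6], which repeats Pauli measurements unequally, gives $\widetilde{\mathcal O}(\sqrt{4^n})$ by polarization.

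We know of no published lower bound for this task that reaches the average-case rates. A large variance rules out only one estimator. The $\sqrt{10^n}$ bound for mixedness testing, reviewed in [5], concerns differences that an additive overlap estimate need not resolve. Two questions therefore remain:

(i) Can better post-processing, better shot allocation, or an upgrade of one platform make the average-case rates hold for all states?

(ii) Do Clifford circuits still match 4-designs when both act on blocks of qubits?

In this work, we first prove a lower bound for arbitrary Clifford ensembles, with nonadaptive circuits, mixed inputs, and error $10^{-3}$. In this setting it answers (i) negatively for brickwork depths one and two. For local Clifford circuits it rules out the first two remedies, and shows that the third cannot go below the base $2.5$. We then answer (ii) negatively for fixed blocks of at least six qubits, under the equal-shot sampling of [3].

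Section II states the general bound. Sections III and IV apply it to block Clifford and brickwork ensembles, and Section V gives the comparison with 4-designs. Proofs are in the Supplemental Material.

## II. General Framework for Lower Bounds

### A. Protocols

A protocol *solves DIPE* if, for all states $\rho$ and $\sigma$, its output is within $10^{-3}$ of $\operatorname{Tr}[\rho\sigma]$ with probability at least $2/3$. Each platform uses $T$ copies. To measure a copy with a circuit $U$ means to apply $U$ and read all qubits in the computational basis.

Let $\mathcal E$ be a distribution over $n$-qubit Clifford unitaries. We consider three increasingly powerful models. In each, all circuits are drawn before any measurement, and the output may depend arbitrarily on the circuits and outcomes.

1. **Equal shots.** Draw $N$ independent circuits from $\mathcal E$ and use each for $m$ shots on both platforms, so $T=Nm$. This is the data collection of [3].
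2. **Free schedule.** Assign a circuit to each of the $2T$ copies. Each circuit has marginal law $\mathcal E$, and the joint law is arbitrary.
3. **One-sided.** The copies of $\sigma$ are measured with a free schedule. After receiving the results, the other platform makes any joint measurement on $\rho^{\otimes T}$.

If $\mathcal E$ is uniform on a group, the last two models cover every nonadaptive choice of circuits from that group. Indeed, replace each circuit $U_t$ by $U_tV$, with one uniformly random $V$. This runs the original protocol on $V\rho V^\dagger$ and $V\sigma V^\dagger$, and makes all marginals uniform.

### B. Visible Strings

For a Clifford unitary $U$, define the binary subspaces

$$
\mathcal Z_U=\{r\in\mathbb Z_2^n: UZ^rU^\dagger\in\pm\{I,Z\}^{\otimes n}\},\qquad \mathcal V_U=\mathcal Z_U^\perp .
$$

We call a string $y$ *visible* to $U$ if $y\in\mathcal V_U$. For a local Clifford circuit, this means that no qubit in the support of $y$ is measured in the $Z$ basis.

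**Lemma 1.** Each measurement vector $x=U^\dagger|\boldsymbol a\rangle$ is supported on one coset of $\mathcal V_U$, and $|\langle y|x\rangle|^2=1/|\mathcal V_U|$ on that coset.

Write $|0\rangle$ for the all-zero string. By Lemma 1, a coherence $|0\rangle\langle y|$ affects the outcome distribution only if $y$ is visible.

### C. Sample Complexity

**Theorem 2.** There is a constant $n_0$ such that the following holds for $n\ge n_0$ and every Clifford ensemble $\mathcal E$. Let $Y$ be a set of $D\ge2^{n/2}$ nonzero strings, and let $\kappa=\max_{y\in Y}\Pr_{U\sim\mathcal E}\{y\in\mathcal V_U\}$. Every protocol that solves DIPE satisfies

$$
T\ge\frac{\min\{D^{0.96},B\}}{4n^5},\qquad
B=\begin{cases}
\sqrt D/\kappa,&\text{equal shots},\\[2pt]
D\big/\mathbb E_U\sqrt{|Y\cap\mathcal V_U|},&\text{free schedule},\\[2pt]
\sqrt{D/\kappa},&\text{one-sided}.
\end{cases}
$$

The first two bounds hold even under the promise $\rho=\sigma$, so they also apply to purity estimation.

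The proof is in Appendix A. The hard states contain a coherence between $|0\rangle$ and a random vector $|b\rangle$ supported on $Y$. Superpositions of a fixed and a random vector were already used in [2]. We bound distinguishability by the second-moment method [7], which has been applied to restricted quantum measurements in [8].

The main difficulty is that $T$ is far above $\sqrt D$. Positivity forces the state to contain a term $|b\rangle\langle b|$, and at this sample size that term is detectable. The data therefore cannot simply be compared with the data from one fixed state.

Instead, we reveal the outcomes produced by this term and condition on them. The posterior of $b$ remains symmetric and, with high probability, strongly log-concave. This is enough to hide the coherence. The convexity step adapts an observation of Barvinok about permanents [9].

## III. DIPE with Block Clifford Ensembles

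Fix $k$ and let $n$ be a multiple of $k$. Put $q=2^k$ and $\mathcal C_k=\mathrm{Cl}_k^{\otimes n/k}$, so that $\mathcal C_1$ is the local Clifford ensemble. The notation $\widetilde\Omega$ hides an inverse polynomial in $n$.

**Lemma 3.** For uniform $U\in\mathrm{Cl}_k$, every nonzero $y\in\mathbb Z_2^k$ is visible with probability exactly $2/3$.

A closely related size-independent constant appears in the Fisher information of random Clifford measurements [10]. The loss of $2/3$ is harmless for one global block, but here it is paid once per block.

**Theorem 4.** Solving DIPE with $\mathcal C_k$ requires

$$
T=\widetilde\Omega\!\left(\Big(\frac{9q-5}{4}\Big)^{n/2k}\right)\ \text{with equal shots},\qquad
T=\widetilde\Omega\!\left(\Big(\frac{3q-1}{2}\Big)^{n/2k}\right)\ \text{in the one-sided model}.
$$

With a free schedule, it requires $\widetilde\Omega((\sqrt7-1)^n)$ copies for $k=1$ and $\widetilde\Omega(\sqrt{2.427^n})$ copies for $k=2$.

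Both statements are proved in Appendix B. Write the optimal worst-case cost of the local Clifford ensemble as $\sqrt{\beta^n}$, up to subexponential factors. Together with [4,6], Theorem 4 gives $3.25\le\beta\le5.25$ for equal shots and $2.708\le\beta\le4$ for free schedules. The average-case value $2.5$ lies outside both intervals.

## IV. DIPE with Brickwork Ensembles

The ensemble $\mathcal B_d$ of [3] acts on a ring of even length. It consists of a layer of random single-qubit Cliffords followed by $d$ alternating layers of independent random two-qubit Cliffords. Thus $\mathcal B_0=\mathcal C_1$ and $\mathcal B_1=\mathcal C_2$ are covered by Theorem 4. At depth two the circuit no longer factorizes.

**Theorem 5.** Solving DIPE with $\mathcal B_2$ requires $\widetilde\Omega(\sqrt{\beta^n})$ copies, where $\beta=200/81$ with equal shots, $\beta=2.256$ with a free schedule, and $\beta=20/9$ in the one-sided model.

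The proof is in Appendix C. At depths one and two, even an unrestricted first platform cannot bring the worst-case cost down to $\sqrt{2.18^n}$.

## V. DIPE with Block Unitary 4-design Ensembles

Now draw each block independently from a $k$-qubit unitary 4-design. Use the mean estimator of [1,3] with the classical function

$$
f(\boldsymbol a,\boldsymbol b)=\prod_{j=1}^{n/k}\big[(q+1)\delta_{\boldsymbol a_j,\boldsymbol b_j}-1\big],
$$

where $j$ labels the blocks.

**Theorem 6.** For $k\ge2$, this equal-shot protocol estimates $\operatorname{Tr}[\rho\sigma]$ within $\varepsilon\in(0,1)$, with probability at least $2/3$, using $\mathcal O((2q+9)^{n/2k}/\varepsilon^2)$ copies for all states. Consequently, for every fixed $k\ge6$, any equal-shot protocol that solves DIPE with $\mathcal C_k$ uses exponentially more copies than this protocol at $\varepsilon=10^{-3}$.

The upper bound is proved in Appendix D. The consequence follows from Theorem 4, since $(9q-5)/4>2q+9$ for $q>41$.

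Reusing a circuit is known to affect the variance of Clifford and Haar shadow estimators differently [11,12]. The separation here holds against every estimator.

## VI. Conclusions

We proved a lower bound for nonadaptive DIPE with any Clifford ensemble, in terms of the strings that its circuits make visible. Table I lists the consequences for the ensembles of [3]. We also showed that, with equal shots, the equivalence of Clifford circuits and 4-designs fails for fixed blocks of six or more qubits.

| Ensemble | Average upper bound [3] | Equal shots | Free schedule | One-sided |
|---|---|---|---|---|
| Local Clifford $\mathcal B_0$ | 2.5 | 3.25 | 2.708 | 2.5 |
| Brickwork $\mathcal B_1$ | 2.18 | 2.783 | 2.427 | 2.345 |
| Brickwork $\mathcal B_2$ | 2.18 | 2.469 | 2.256 | 2.222 |

**Table I.** The base $\beta$ in $\sqrt{\beta^n}$. The last three columns are worst-case lower bounds at error $10^{-3}$, rounded down.

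We have not proved matching upper bounds, and the exact bases remain open. Our proof also uses mixed states and nonadaptive circuits. It would be interesting to remove either restriction, and to decide whether the separation of Theorem 6 holds already for single qubits.

---

# Supplemental Material

- **Appendix A** proves the general lower bound.
- **Appendices B and C** evaluate it for block Clifford and depth-two brickwork ensembles.
- **Appendix D** proves the upper bound for block 4-designs.
- **Appendix E** states the two probabilistic tools taken from the literature.

## Appendix A: General Framework for Lower Bounds

### 1. Proof of Lemma 1

The projector $|x\rangle\langle x|$ is the average of the $2^n$ elements of its stabilizer group. Taking the diagonal part keeps exactly the elements $\pm Z^r$ with $r\in\mathcal Z_U$. These form a subgroup, whose average is the projector onto a coset of $\mathcal V_U$. The diagonal part is therefore this projector multiplied by $|\mathcal Z_U|/2^n=1/|\mathcal V_U|$. ∎

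In particular, the measurement vectors with $\langle0|x\rangle\ne0$ form an orthonormal basis of $\operatorname{span}\{|y\rangle:y\in\mathcal V_U\}$.

### 2. Counting Visible Strings

The rest of this appendix proves Theorem 2. Suppose that a protocol solves DIPE with $T$ below the stated bound. All $o(1)$ terms below are uniform in $\mathcal E$, $Y$, and the protocol.

List the Clifford circuits, one per measured copy, as $U_1,\dots,U_M$. Then $M\le2T\le D^{0.96}$. Define

$$
c_y=|\{t:y\in\mathcal V_{U_t}\}|,\qquad s=\frac1D\sum_{y\in Y}c_y,\qquad h=\frac1D\Big(\sum_{y\in Y}c_y^2\Big)^{1/2}.
$$

Cauchy–Schwarz gives $s\le\sqrt D\,h$. We claim that in every model

$$
\mathbb E h\le n^{-5}.\tag{A1}
$$

*Equal shots.* Fix $y\in Y$ and let $\kappa_y=\Pr\{y\in\mathcal V_U\}$. The state $(|0\rangle+|y\rangle)/\sqrt2$ has purity $1$, and its dephased version has purity $1/2$. By Lemma 1, their data are identically distributed unless $y$ is visible to some sampled circuit. Correctness requires total variation distance at least $1/3$, so $N\kappa_y\ge1/3$.

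Since $c_y$ is $2m$ times a binomial variable,

$$
\mathbb Ec_y^2\le4m^2(N^2\kappa_y^2+N\kappa_y)\le16T^2\kappa^2 .
$$

Hence $\mathbb Eh\le4T\kappa/\sqrt D\le n^{-5}$.

*Free schedule.* The triangle inequality gives $Dh\le\sum_t\sqrt{|Y\cap\mathcal V_{U_t}|}$. Taking expectations proves (A1).

*One-sided.* Here $M=T$ and $\mathbb Es\le T\kappa$, so

$$
T\,\mathbb Es/D\le n^{-10}.\tag{A2}
$$

Since $c_y\le T$, we have $h^2\le Ts/D$, and (A1) follows.

### 3. The Hard States

Let $\Pi$ project onto $\mathbb C^Y=\operatorname{span}\{|y\rangle:y\in Y\}$. Define the symmetric convex set

$$
\mathcal K=\big\{z\in\mathbb C^Y:\ \|z\|^2\le2D,\ \ |\langle x|z\rangle|^2\le n^2\langle x|\Pi|x\rangle\ \text{ for all stabilizer states }x\big\}.
$$

Under the Gaussian density proportional to $e^{-\|z\|^2}$, the variable $\|z\|^2$ has mean and variance $D$. Each of the $2^{n^2/2+\mathcal O(n)}$ stabilizer constraints fails with probability at most $e^{-n^2}$. Thus $\mathcal K$ has probability $1-o(1)$.

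Draw $z$ from this Gaussian conditioned on $\mathcal K$. Put $\eta=1/60$ and $b=\sqrt{\eta/D}\,z$. For $\theta\in\{0,1\}$, define

$$
\rho_{z,\theta}=\frac13\Big[(2-\|b\|^2)|0\rangle\langle0|+\theta\big(|0\rangle\langle b|+|b\rangle\langle0|\big)+|b\rangle\langle b|+\frac\Pi D\Big].
$$

These operators have trace one. They are positive because $\|b\|^2\le2\eta<1$ and $(|0\rangle+|b\rangle)(\langle0|+\langle b|)\succeq0$.

Under hypothesis $\theta$, let $\sigma=\rho_{z,\theta}$. Take $\rho=\sigma$ in the first two models and $\rho=\rho_{z,1}$ in the one-sided model. In all cases,

$$
\operatorname{Tr}[\rho\sigma]=\frac19\Big[(2-\|b\|^2)^2+\|b\|^4+2\theta\|b\|^2\Big]+\mathcal O(1/D).
$$

Since $\|b\|^2\to\eta$ in probability, the two inner products concentrate at values that differ by $2\eta/9=1/270>2\cdot10^{-3}$. Thresholding the output therefore gives a test whose acceptance probabilities under the two hypotheses differ by at least $1/3-o(1)$. We show that they differ by $o(1)$.

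### 4. Splitting the Data

Fix the circuits. For a measurement vector $x$, write

$$
\mu_x=|\langle x|0\rangle|^2,\qquad \nu_x=\frac{\langle x|\Pi|x\rangle}{D},\qquad b_x=\langle x|b\rangle,\qquad \ell_x(z)=2\operatorname{Re}\big(\langle0|x\rangle b_x\big).
$$

On $\mathcal K$ we have $|b_x|^2\le\eta n^2\nu_x$. In every basis, $\sum_x\ell_x=2\operatorname{Re}\langle0|b\rangle=0$. The outcome probability is

$$
p_x(z)=\frac13(\mu_x+\theta\ell_x)+\frac13(\nu_x+|b_x|^2)+\frac13(1-\|b\|^2)\mu_x.\tag{A3}
$$

Let $v_t=|Y\cap\mathcal V_{U_t}|/D$. Call copy $t$ *faint* if $v_t\le n^{-2}$, and *bright* otherwise. Since $\sum_tv_t=s$, at most $n^2s$ copies are bright.

If $\mu_x>0$, Lemma 1 gives $\nu_x=v_t\mu_x$. If $\mu_x=0$, then $\ell_x=0$. For a faint copy it follows that $|\ell_x|\le2\sqrt\eta\,\mu_x\le\mu_x$, so all three terms of (A3) are nonnegative.

We may therefore give the test, with each faint outcome, a label in $\{1,2,3\}$ saying which term produced it. This can only help the test. Split the enlarged data into two parts:

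- $W$ contains all labels, together with the outcomes labelled 2 or 3.
- $R$ contains the outcomes labelled 1 and the outcomes of the bright copies.

Label 1 has probability exactly $1/3$ for all $z$ and $\theta$. Hence the joint law of $(z,W)$ does not depend on $\theta$.

### 5. The Posterior Given $W$

For an outcome $x_t$ labelled 2, put $u_t=\Pi x_t/\|\Pi x_t\|$. Let $M_3$ be the number of labels equal to 3. The posterior density on $\mathcal K$ is

$$
\pi_W(z)\propto e^{-\|z\|^2}\Big(1-\frac{\eta\|z\|^2}D\Big)^{M_3}\prod_{t\text{ labelled }2}\big(1+\eta|\langle u_t|z\rangle|^2\big).
$$

It is even in $z$, so it has mean zero.

Let $G=\sum_t|u_t\rangle\langle u_t|$, summed over the same copies, and call $W$ *good* if $\|G\|\le30$. Given $z$, the faint copies contribute independently to $G$. Each contribution has norm at most one and expectation

$$
\frac13\sum_{x:\nu_x>0}(\nu_x+|b_x|^2)\frac{\Pi|x\rangle\langle x|\Pi}{D\nu_x}\preceq\frac{n^2}D\,\Pi .
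$$

Since $M\le D^{0.96}$ and $D\ge2^{n/2}$, Lemma 7 gives

$$
\Pr\{W\text{ is not good}\}\le D\,(n^2D^{-0.04})^{30}=n^{60}D^{-0.2}=o(1).
$$

Put $\psi(r)=r-\ln(1+r)$, which is convex and increasing for $r\ge0$. Up to a constant,

$$
-\ln\pi_W(z)-\frac{\|z\|^2}2=\Big[\frac{\|z\|^2}2-\eta\langle z|G|z\rangle\Big]+\sum_t\psi\big(\eta|\langle u_t|z\rangle|^2\big)-M_3\ln\Big(1-\frac{\eta\|z\|^2}D\Big).
$$

For good $W$ we have $\eta\|G\|\le1/2$, so every term on the right is convex on $\mathcal K$. Lemma 8 therefore applies to $\pi_W$, viewed as a measure on $\mathbb R^{2D}$.

### 6. The Remaining Outcomes

Fix a good $W$. We compare the law of $R$ with a product law $Q$. Under $Q$, copies labelled 1 have law $\mu_x$, and bright copies have law $\bar p_x=\mathbb E_{\pi_W}p_x(z)$.

Because $\pi_W$ is even, $Q$ does not depend on $\theta$, and $\bar p_x\ge(\mu_x+\nu_x)/3$. Outcomes with $\bar p_x=0$ never occur and are omitted.

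**Copies labelled 1.** Define a real positive semidefinite operator $J$ on $\mathbb R^{2D}$ by

$$
z\cdot Jz'=\sum_{t\text{ labelled }1}\ \sum_{x:\mu_x>0}\frac{\ell_x(z)\ell_x(z')}{\mu_x}.
$$

We have $\ell_x^2\le4\mu_x|b_x|^2$. The remark after the proof of Lemma 1 then gives

$$
z\cdot Jz\le\frac{4\eta}D\sum_{y\in Y}c_y|z_y|^2 .
$$

By monotonicity of eigenvalues,

$$
\operatorname{Tr}J\le8\eta s\le s,\qquad \operatorname{Tr}J^2\le32\eta^2h^2\le h^2.\tag{A4}
$$

**Bright copies.** Let $\Phi(z)$ be the vector with entries $(p_x(z)-\bar p_x)/\sqrt{\bar p_x}$, over all bright copies and their outcomes. For $z,z'\in\mathcal K$ and $n\ge3$,

$$
\begin{aligned}
3|p_x(z)-p_x(z')|&\le\mu_x\|b-b'\|+\big(2\sqrt{\mu_x}+2n\sqrt{\eta\nu_x}\big)|b_x-b'_x|\\
&\le\mu_x\|b-b'\|+n\sqrt{\mu_x+\nu_x}\,|b_x-b'_x| .
\end{aligned}
$$

One bright copy thus contributes at most $\frac23(1+n^2)\|b-b'\|^2\le n^2\|z-z'\|^2/D$ to $\|\Phi(z)-\Phi(z')\|^2$. There are at most $n^2s$ such copies. Also, $\Phi$ has mean zero and $\mathcal K$ has squared diameter at most $8D$. Therefore

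$$
\|\Phi(z)-\Phi(z')\|^2\le\frac{n^4s}D\|z-z'\|^2,\qquad \|\Phi(z)\|^2\le8n^4s.\tag{A5}
$$

**The second moment.** Let $P_\theta$ be the law of $R$ given $W$. Let $z,z'$ be independent draws from $\pi_W$. Given $z$ and $W$, the entries of $R$ are independent, so

$$
1+\chi^2(P_\theta\|Q)=\mathbb E\prod_t\sum_x\frac{P_{\theta,t}(x|z)P_{\theta,t}(x|z')}{Q_t(x)}
\le\mathbb E\exp\big(\theta\,z\cdot Jz'+\Phi(z)\cdot\Phi(z')\big).\tag{A6}
$$

Here we applied $1+r\le e^r$ to each nonnegative factor.

Assume $h\le n^{-9/2}$, and let $g$ be a standard real Gaussian vector. Applying Lemma 8 first to $z$ and then to $z'$ gives

$$
\mathbb Ee^{2z\cdot Jz'}\le\mathbb Ee^{2\|Jz'\|^2}=\mathbb Ee^{2g\cdot Jz'}\le\mathbb Ee^{2\|Jg\|^2}=\det(I-4J^2)^{-1/2}\le(1-4h^2)^{-1/2}.
$$

Lemma 8 and (A5), with $z'$ fixed, give

$$
\mathbb Ee^{2\Phi(z)\cdot\Phi(z')}\le e^{16n^8s^2/D}\le e^{16n^8h^2}.
$$

Cauchy–Schwarz in (A6) now shows that $\chi^2(P_\theta\|Q)=\mathcal O(1/n)$ for both values of $\theta$. Thus $P_0$ and $P_1$ are within $o(1)$ in total variation.

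By (A1), the event $h>n^{-9/2}$ has probability at most $n^{-1/2}$. Averaging over the circuits and $W$, the two laws of the complete classical data are within $o(1)$. This proves Theorem 2 for equal shots and for free schedules.

### 7. An Unrestricted First Platform

In the one-sided model, the test accepts with probability

$$
F_{W,R}(z)=\operatorname{Tr}\big[E_{W,R}\,\rho_{z,1}^{\otimes T}\big],\qquad 0\preceq E_{W,R}\preceq I .
$$

Purify $\rho_{z,1}$ using three orthogonal ancilla sectors. They contain $|0\rangle+|b\rangle$, $\sqrt{1-\|b\|^2}\,|0\rangle$, and a fixed purification of $\Pi/D$, each with coefficient $1/\sqrt3$. These purifications satisfy $\|\Psi_z-\Psi_{z'}\|\le\|b-b'\|$.

The trace distance between their $T$-th tensor powers is at most $\sqrt T\,\|\Psi_z-\Psi_{z'}\|$. Hence $F_{W,R}$ is $\sqrt{T/D}$-Lipschitz.

Fix a good $W$ and either hypothesis. Let $\pi_{W,R}$ be the posterior after also observing $R$. Mutual information is at most the expected divergence from any reference law, and $\mathrm{KL}\le\chi^2$ for each copy. Therefore

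$$
\mathbb E_R\,\mathrm{KL}(\pi_{W,R}\|\pi_W)\le\mathbb E_z\,\mathrm{KL}\big(P_\theta(\cdot|z)\,\|\,Q\big)\le\mathbb E_z\big[z\cdot Jz+\|\Phi(z)\|^2\big]\le9n^4s .
$$

The last step uses (A4), (A5), and the covariance bound of Lemma 8.

Replace $F_{W,R}(z)$ by its mean under $\pi_W$. By the last part of Lemma 8, this changes the acceptance probability by at most $\sqrt{18n^4Ts/D}$. By (A2), the expected change is $\mathcal O(n^{-3})$. Values of $W$ that are not good contribute $o(1)$.

After the replacement, the test is a function of the classical data alone, and it is the same function under both hypotheses. The previous subsection shows that its acceptance probabilities differ by $o(1)$. This completes the proof of Theorem 2. ∎

## Appendix B: Block Clifford Ensembles

### 1. Proof of Lemma 3

CNOT circuits permute the nonzero strings transitively, so we may take $y=10\cdots0$. Regard Pauli operators modulo phases as the symplectic space $\mathbb Z_2^{2k}$.

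Let $\mathcal L=\{U^\dagger Z^rU\}_r$, which satisfies $\mathcal L^\perp=\mathcal L$. Let $\mathcal A=I\otimes\{I,Z\}^{\otimes(k-1)}$. Then

$$
\dim(\mathcal L\cap\mathcal A^\perp)=2k-\dim(\mathcal L+\mathcal A)=\dim(\mathcal L\cap\mathcal A)+1 .
$$

The space $\mathcal A^\perp$ consists of the operators $P\otimes Z^{r'}$. So exactly one $P\in\{X,Y,Z\}$ occurs as a first factor in $\mathcal L\cap\mathcal A^\perp$. It is uniformly distributed, by invariance under Cliffords on the first qubit. The string $y$ is invisible exactly when $P=Z$. ∎

### 2. Proof of Theorem 4

Let $L=n/k$. For $0<p<1$, let $\lambda$ be the distribution on $\mathbb Z_2^k$ with mass $1-p$ at zero and $p/(q-1)$ elsewhere. Let $Y$ consist of the strings with exactly $w=\lfloor(L+1)p\rfloor$ nonzero blocks.

Since $w$ is a mode of the binomial distribution, every $y\in Y$ satisfies

$$
\frac1{(L+1)D}\le\lambda^{\otimes L}(y)\le\frac1D.\tag{B1}
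$$

It follows that $\ln D=LH(\lambda)+\mathcal O(\ln n)$, where $H$ is the entropy in nats. The space $\mathcal V_U$ is a product over blocks, so Lemma 3 gives $\kappa=(2/3)^w$.

In each case below we show that $B=\widetilde\Omega(\gamma^L)$ for some $\gamma>\sqrt q$, and that

$$
0.96\,H(\lambda)>\ln\gamma.\tag{B2}
$$

For large $n$, this ensures both $D\ge2^{n/2}$ and $D^{0.96}\ge\gamma^L$. Theorem 2 then gives $T=\widetilde\Omega(\gamma^L)$.

*Equal shots and one-sided.* Take $r=9/4$ and $r=3/2$, respectively, so that $B^2=Dr^w$. Choose $\lambda=(1,r,\dots,r)/S$, where $S=1+(q-1)r$. By (B1), $Dr^w\ge S^L/(L+1)$. Thus $\gamma=\sqrt S$, which gives the claimed rates.

It remains to check (B2).

- For $q\ge4$, it follows from $H(\lambda)\ge\ln(S/r)$ and $S>r^{2.1}$.
- For $q=2$ and $r=9/4$, we have $H(\lambda)>0.617$ and $\ln\gamma<0.590$.
- For $q=2$ and $r=3/2$, we have $H(\lambda)>0.673$ and $\ln\gamma<0.459$.

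*Free schedule.* By (B1) and independence of the blocks,

$$
\frac1B\le(L+1)\,\mathbb E\Big(\sum_{y\in\mathcal V_U}\lambda^{\otimes L}(y)^2\Big)^{1/2}=(L+1)\gamma^{-L},
\qquad
\frac1\gamma:=\mathbb E_{V\sim\mathrm{Cl}_k}\Big(\sum_{y\in\mathcal V_V}\lambda(y)^2\Big)^{1/2}.
$$

For $k=1$, choose $p=(1+1/\sqrt7)/2$. Then

$$
\frac1\gamma=\frac{1-p}3+\frac23\sqrt{p^2+(1-p)^2}=\frac{1+\sqrt7}6 .
$$

So $\gamma=\sqrt7-1$. Condition (B2) holds because $H(\lambda)>0.619$ and $\ln\gamma<0.499$.

For $k=2$, there are 15 maximal commuting Pauli subspaces, and each nonidentity Pauli lies in three of them. Hence $|\mathcal V_V|$ equals $1,2,4$ with probabilities $1/15,6/15,8/15$. Choosing $\lambda=(1,2,2,2)/7$ gives

$$
\gamma=\frac{105}{1+6\sqrt5+8\sqrt{13}}=2.4271\ldots
$$

Condition (B2) follows from $H(\lambda)\ge\ln(7/2)$. ∎

## Appendix C: The Depth-Two Brickwork Ensemble

*Proof of Theorem 5.* Absorb the single-qubit layer into the first layer and write $U=U_2U_1$. Modulo phases, put

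$$
\mathcal L_1=U_1\{I,Z\}^{\otimes n}U_1^\dagger,\qquad \mathcal L_2=U_2^\dagger\{I,Z\}^{\otimes n}U_2 .
$$

Then $\dim\mathcal Z_U=\dim(\mathcal L_1\cap\mathcal L_2)$.

Together, $\mathcal L_1$ and $\mathcal L_2$ place an independent, uniformly random, maximal commuting two-qubit subspace on each of the $n$ edges of the ring. There are two kinds:

- Nine of the 15 subspaces are generated by $P\otimes I$ and $I\otimes P'$, with $P,P'\in\{X,Y,Z\}$. Call such an edge *cut*.
- The other six have nonidentity elements $P\otimes\varphi(P)$, for a permutation $\varphi$ of $\{X,Y,Z\}$.

If $j\ge1$ edges are cut, they divide the ring into $j$ segments. The cut edges prescribe one Pauli at each end of each segment. All these Paulis are independent and uniform.

Propagate the left Pauli along a segment using the permutations on its edges. With probability $1/3$, independently for different segments, it arrives as the prescribed right Pauli. In that case the resulting string, extended by the identity, lies in $\mathcal L_1\cap\mathcal L_2$. Strings from different segments have disjoint supports and so are linearly independent.

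Thus $\dim\mathcal Z_U$ dominates a binomial variable with $n$ trials and success probability $\frac35\cdot\frac13=\frac15$. For $0<t\le1$,

$$
\mathbb E\,t^{\dim\mathcal Z_U}\le\Big(\frac{4+t}5\Big)^n.\tag{C1}
$$

At $t=1/2$, this says that the average over $y$ of $\Pr\{y\in\mathcal V_U\}$ is at most $0.9^n$. By Markov's inequality, there is a set $Y$ of $D=2^{n-1}$ nonzero strings with $\kappa\le4\cdot0.9^n$. This gives the bases $2/0.9^2=200/81$ and $2/0.9=20/9$.

At $t=1/\sqrt2$, (C1) gives

$$
\mathbb E\sqrt{|Y\cap\mathcal V_U|}\le2^{n/2}\Big(\frac{4+1/\sqrt2}5\Big)^n .
$$

This gives the free-schedule base $50/(4+1/\sqrt2)^2>2.256$.

All three rates are exponentially smaller than $D^{0.96}$, so Theorem 2 yields the claims. ∎

## Appendix D: Block Unitary 4-design Ensembles

*Proof of Theorem 6.* On two copies of one block, let $\Lambda=\sum_a|aa\rangle\langle aa|$ and $O=(q+1)\Lambda-I$. Write $\mathcal M$ for the Haar twirl, $\mathbb S_{ij}$ for swaps, and $\Sigma_j$ for the sum of all permutation operators on $j$ copies.

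A Haar-random rank-one projector $\xi$ satisfies

$$
\mathbb E\,\xi^{\otimes j}=\frac{\Sigma_j}{q(q+1)\cdots(q+j-1)} .
$$

Thus $\mathcal M(O)=\mathbb S_{12}$, and the estimator is unbiased. The same identity gives

$$
A_2:=\mathcal M(O^2)=qI+(q-1)\mathbb S_{12},\qquad
A_3:=\mathcal M(O_{12}O_{13})=\frac{q+1}{q+2}\Sigma_3-I-\mathbb S_{12}-\mathbb S_{13}.
$$

Summing the absolute values of the permutation coefficients gives $\|A_2\|\le2q-1$ and $\|A_3\|\le3$.

For the fourth moment, let $C_j$ be the sum of the permutation operators $\pi$ with $|\pi\{3,4\}\cap\{3,4\}|=j$. The sums $C_0,C_1,C_2$ have $4,16,4$ terms. Given one vector of a Haar basis, a second is Haar-random in its orthogonal complement. Hence

$$
\begin{aligned}
\mathcal M(\Lambda\otimes\Lambda)&=q\,\mathbb E\,\xi^{\otimes4}+(I+\mathbb S_{34})\,\mathbb E\big[\xi^{\otimes2}\otimes(I-\xi)^{\otimes2}\big]\\
&=\frac1{q(q+1)}\Big[\frac{C_0+C_1+C_2}{q+3}+C_2-\frac{2C_2+C_1}{q+2}\Big].
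\end{aligned}
$$

It follows that

$$
A_4:=\mathcal M(O\otimes O)=\mathbb S_{12}\mathbb S_{34}+\frac{2C_2-(q+1)C_1+(q+1)(q+2)C_0}{q(q+2)(q+3)} .
$$

For $q\ge4$,

$$
\|A_4\|\le1+\frac{4(q^2+7q+8)}{q(q+2)(q+3)}\le1+\frac5q .
$$

For one circuit, the estimator is $\mathbb X_m=m^{-2}\sum_{i,j}f(\boldsymbol a^{(i)},\boldsymbol b^{(j)})$, summed over the shots. As in [3], sort the terms of $\mathbb E\mathbb X_m^2$ by whether two, one, or none of the shot indices coincide. The terms are expectations of $A_2^{\otimes L}$, $A_3^{\otimes L}$, and $A_4^{\otimes L}$, respectively, where $L=n/k$. Therefore

$$
\mathbb V(\mathbb X_m)\le\frac{(2q-1)^L}{m^2}+\frac{2\cdot3^L}m+\Big(1+\frac5q\Big)^L=:V .
$$

Choose $m=\big\lceil\big((2q-1)/(1+5/q)\big)^{L/2}\big\rceil$ and $N=\lceil3V/\varepsilon^2\rceil$. Chebyshev's inequality gives the required success probability. Since $(2q-1)(1+5/q)\le2q+9$ and $9\le2q+9$, we obtain $Nm=\mathcal O((2q+9)^{L/2}/\varepsilon^2)$. ∎

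## Appendix E: Useful Lemmas

**Lemma 7** (matrix Chernoff bound [13, Theorem 1.1]). Let $G$ be a sum of independent positive semidefinite $D\times D$ random matrices, each of norm at most one. If $\|\mathbb EG\|\le a\le K$, then

$$
\Pr\{\|G\|\ge K\}\le D\,(ea/K)^K .
$$

**Lemma 8** (strongly log-concave measures [14,15]). Let $\pi$ be a probability density proportional to $e^{-\|z\|^2/2-\Psi(z)}$ on a convex subset of Euclidean space, with $\Psi$ convex. Every $a$-Lipschitz function $F$ on that set satisfies

$$
\mathbb E_\pi\,e^{F-\mathbb E_\pi F}\le e^{a^2/2}.
$$

In particular, the covariance matrix of $\pi$ is at most $I$. Moreover, every probability measure $\pi'$ on the set satisfies

$$
|\mathbb E_{\pi'}F-\mathbb E_\pi F|\le a\sqrt{2\,\mathrm{KL}(\pi'\|\pi)} .
$$
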